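# On the Minimax Price of Comparing Policies Offline

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation assigns one number to each candidate policy, and candidates are compared by subtracting these numbers. We ask how close all such differences can come, simultaneously, to their own minimax mean squared errors when the logging policy is known. For $K$-armed bandits with bounded mean rewards and known variance bounds, the best factor is $(1/4+o(1))\sqrt K$ in the worst case. For $N$ deterministic policies in a finite contextual bandit with bounded rewards, known context distribution and $n$ samples, it is $\min\{\sqrt{\ln N},n\}$ in the worst case, up to a factor $O((\ln\ln N)^4)$. In the same setting, the best estimators that are linear in the policy lose a worst-case factor of order $\min\{\ln N,n\}$.

## 1 Introduction

An offline estimate of a policy's value is usually wanted for a comparison with other policies. Candidates often agree on most decisions, so their differences may be much easier to estimate than their values (Jeunen and Ustimenko, 2024). One could design a separate estimator for each pair, but the answers need not add up to zero around a cycle. They do so exactly when they are the differences of a single list of scores. This paper determines what that requirement costs.

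Li, Munos and Szepesvári (2014) studied the finite-sample minimax mean squared error (MSE) for one target policy. They showed that the likelihood ratio estimator (LR) can be arbitrarily suboptimal, and that the regression estimator (REG) is within a factor $O(K^2)$. They asked for a universal constant, and regarded the estimation of a difference as essentially the same problem. For bounded rewards, Ma et al. (2021) reduced the factor for REG to $O(K)$ and attained a universal constant with the Switch estimator of Wang et al. (2017). Switch is tuned to its target, and its guarantee does not cover the difference of two of its outputs.

The closest question in statistics is the plug-in property of Bickel and Ritov (2003), who ask when one estimate of a function is efficient for many functionals. Kim et al. (2022) study a related goal under covariate shift. Our lower bounds allow arbitrary scores, which need not come from any estimated reward function.

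We show that the universal constant does not survive comparison. With $K$ actions, the factor can be brought down to $(1/4+o(1))\sqrt K$ by a combination of LR and REG, and no method does better in the worst case (Theorem 1). Our main result concerns $N$ deterministic policies in a contextual bandit with bounded rewards. A union bound gives a factor $O(\ln N)$, and this is the right order for estimators that are linear in the policy, such as LR, REG and plug-in estimators based on any fitted reward model (Theorem 3). It is nevertheless not optimal. We construct nonlinear scores with factor $O(\sqrt{\ln N}(\ln\ln N)^4)$, and show that order $\sqrt{\ln N}$ is unavoidable (Theorem 2). Both lower bounds in $N$ need $n$ to be at least of the order of the factor. For $N$ randomized policies, a gap between $\sqrt{\ln N}$ and $\ln N$ remains.

Throughout, $\lesssim$ hides universal constants and $\|X\|_P=(\mathbb E X^2)^{1/2}$.

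## 2 Multi-armed Bandit

We use the model of Li et al. There are $K\ge2$ actions. The data are $n$ independent pairs $(A_i,R_i)$, where $A_i\sim\pi_D$ and $R_i\sim\Phi(\cdot|A_i)$. The policy $\pi_D$ is known and has full support. The reward of action $a$ has variance at most a known $\sigma^2(a)$, and its mean $r(a)$ lies in a known interval, which we normalize to $[-1,1]$. Let $n(a)$ count the samples of $a$, and let $p_{a,n}=(1-\pi_D(a))^n$. The value of $\pi$ is $v^\pi=\sum_a\pi(a)r(a)$. For $u\in\mathbb R^K$, define
$$R_n^*(u)=\inf_T\sup_\Phi\mathbb E\Big(T-\sum_a u(a)r(a)\Big)^2 .$$

An *evaluator* for a class $\Pi$ outputs a number $\hat v(\pi)$ for each $\pi\in\Pi$. It may use the data and every known quantity, including $\Pi$. Its *comparison ratio* is
$$\rho(\hat v)=\sup_{\pi\ne\pi'\in\Pi}\ \sup_\Phi\ \frac{\mathbb E\big(\hat v(\pi)-\hat v(\pi')-(v^\pi-v^{\pi'})\big)^2}{R_n^*(\pi-\pi')}\ \ge1 .$$
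An evaluator is *linear* if $\hat v(\pi)=\sum_a\pi(a)\hat r(a)$, where $\hat r$ is an arbitrary function of the data that does not depend on $\pi$.

**Theorem 1.** Let $\Pi$ contain all policies, and let $\rho_K=\sup_{n,\pi_D,\sigma^2}\inf_{\hat v}\rho(\hat v)$. Then
$$\tfrac14\big((K-1)^{1/4}-1\big)^2\ \le\ \rho_K\ \le\ \tfrac14\sqrt K\,\big(1+O(K^{-1/8})\big).$$
The lower bound holds for all $K\ge2$, already with $\sigma^2=0$. The upper bound holds for $K\ge256$ and is attained by a linear evaluator.

### 2.1 A Minimax Lower Bound

We compare the edges of a cube of policies with its diagonals, as in Enflo (1969). The argument is also related to fingerprinting lower bounds (Bun et al., 2014). For $\theta\in\{\pm1\}^m$, let $s^\theta\in\{0,1\}^m$ indicate its positive entries.

**Lemma 1.** Let $\xi$ be a random variable whose law does not depend on $\theta$, and let it determine a set $O\subseteq[m]$ with $\mathbb P(a\in O)\le p$ for all $a$. Let $F:\{0,1\}^m\to\mathbb R$ be determined by $\xi$ and $(\theta_a)_{a\in O}$. Suppose that for every $\theta$ and all adjacent $s,s'$,
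$$\|F(s)-F(s')\|_P\le\alpha,\qquad \|F(s^\theta)-F(s^{-\theta})-m\|_P\le\alpha' .$$
Then $m\le m\sqrt p\,\alpha+\alpha'$.

*Proof.* Draw $\theta$ uniformly. Let $s^{(a)}$ be $s^\theta$ with its first $a$ bits flipped, and put $X_a=F(s^{(a-1)})-F(s^{(a)})$. Changing the sign of $\theta_a$ exchanges $s^{(a-1)}$ and $s^{(a)}$. When $a\notin O$, it leaves $F$ unchanged. Hence $\mathbb E X_a=\mathbb E[X_a\mathbb I\{a\in O\}]\le\sqrt p\,\alpha$. Finally, $\sum_aX_a=F(s^\theta)-F(s^{-\theta})$ has expectation at least $m-\alpha'$. ∎

*Proof of the lower bound in Theorem 1.* Let $m=K-1$, which we may assume is at least $2$. Put $p=m^{-1/2}$ and $\sigma^2=0$. For large $n$, choose $\pi_D$ so that $1-p_{a,n}=p$ for $a\le m$. Action $K$ takes the remaining probability, so $p_{K,n}\to0$ as $n\to\infty$. For $s\in\{0,1\}^m$, let $\pi_s$ give probability $s_a/m$ to each $a\le m$ and the rest to $K$.

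For adjacent $s,s'$ we have $m(\pi_s-\pi_{s'})=\pm(e_a-e_K)$. Estimating $r(a)$ by zero and $r(K)$ by its observed value shows that this contrast has minimax risk at most $1+o(1)$.

For opposite vertices, the contrast has coefficients $\pm1$ on $[m]$. Let $I_a=\mathbb I\{n(a)>0\}$, estimate $r(a)$ by $r(a)I_a/p$, and treat action $K$ as before. The $I_a$ have variance $p(1-p)$ and a common covariance $-\kappa$, with $0\le\kappa\le p^2$. For $|c_a|\le1$,
$$\mathbb V\Big(\sum_a c_aI_a\Big)=(p(1-p)+\kappa)\sum_a c_a^2-\kappa\Big(\sum_a c_a\Big)^2\le mp .$$
This contrast therefore has minimax risk at most $m/p+o(1)$.

Take an evaluator with ratio $\rho$. Apply Lemma 1 to $F(s)=m\hat v(\pi_s)$, with rewards $r=(\theta,0)$ and $O$ the set of observed actions in $[m]$. We obtain
$$m\le m\sqrt p\,\big(1+(1+o(1))\sqrt\rho\big)+(1+o(1))\sqrt{\rho m/p}.$$
As $n\to\infty$, this becomes $m^{1/4}\le1+2\sqrt\rho$. ∎

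### 2.2 A Combination of LR and REG

Put
$$M=\tfrac12K^{1/4},\quad \lambda_a=n\pi_D(a),\quad V_a=\frac{1+\sigma^2(a)}{\lambda_a},\quad \gamma_a=\min\{1,M/\sqrt{V_a}\}.$$
Let $R(a)$ be the total observed reward of action $a$. With $0/0=0$, define
$$\hat r(a)=\begin{cases}\dfrac{R(a)}{n(a)(1-p_{a,n})},&V_a\le M,\\[2mm] \gamma_aR(a)/\lambda_a,&V_a>M.\end{cases}$$

*Proof of the upper bound in Theorem 1.* Fix any $u\in\mathbb R^K$. We bound the error in $\sum_au(a)\hat r(a)$ separately on the two groups of actions. In each case, sums run over the group, and the priors give reward zero to all other actions.

*Actions with $V_a\le M$.* These estimates are unbiased. The indicators $I_a$ have a positive semidefinite covariance matrix $C$ with nonpositive off-diagonal entries. Hence
$$x^\top Cx\le x^\top Cx+|x|^\top C|x|\le2\sum_aC_{aa}x_a^2 .$$
We also have $\mathbb E[I_a/n(a)]\le\min\{1-p_{a,n},2/\lambda_a\}$, $1-p_{a,n}\ge0.6\min\{1,\lambda_a\}$ and $\lambda_a\ge1/M$. Conditioning on the actions bounds the variance by
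$$\sum_au(a)^2\big(6\sigma^2(a)/\lambda_a+4Mp_{a,n}\big).\tag{1}$$

Under a product prior, the Bayes risk is the sum of the coordinate Bayes risks, weighted by $u(a)^2$. Uniform signs with noiseless rewards give $R_n^*(u)\ge\sum_au(a)^2p_{a,n}$.

Next take Gaussian rewards and the squared-cosine prior on $[-1,1]$, whose Fisher information is less than $10$. The van Trees inequality (Gill and Levit, 1995) gives a coordinate risk of at least
$$\frac1{\lambda_a/\sigma^2(a)+10}\ge\frac{\sigma^2(a)/\lambda_a}{1+10M}.$$
Thus (1) is at most $70M\,R_n^*(u)$.

*Actions with $V_a>M$.* Let $\delta_a=1-\gamma_a$ and $b=\sum_a|u(a)|\delta_a$. The bias is at most $b$, and the variance is at most $\sum_au(a)^2\gamma_a^2V_a$. Therefore
$$\mathrm{MSE}\le M^2\sum_au(a)^2+b^2.\tag{2}$$

To match (2), draw $t$ from the squared-cosine prior on $[-M^{-1/2},M^{-1/2}]$, whose information is at most $10M$. Given $t$, draw independent $r(a)\in\{\pm1\}$ with means $t_a=t\delta_a\operatorname{sgn}u(a)$. Let the rewards take the two values $\pm\sqrt{1+\sigma^2(a)}$ with mean $r(a)$, so that their variance is $\sigma^2(a)$.

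Write $\bar r_a=\mathbb E[r(a)\mid\text{data},t]$. One observation changes a posterior mean $x$ to $(x+y)/(1+xy)$, where $y=\pm(1+\sigma^2(a))^{-1/2}$ has probability $(1+xy)/2$. In expectation, this multiplies $1-x^2$ by $(1-y^2)/(1-x^2y^2)\ge1-y^2$. Since $(1-y^2)^{n(a)}\ge1-n(a)y^2$,
$$\mathbb E[1-\bar r_a^2\mid t]\ge(1-t_a^2)(1-1/V_a).\tag{3}$$

Bayes' formula gives $\partial\bar r_a/\partial t_a=(1-\bar r_a^2)/(1-t_a^2)$. The score for $t_a$ is $(\bar r_a-t_a)/(1-t_a^2)$, and by (3) its variance is at most $1/(V_a(1-t_a^2))$. Given $t$ and the actions, these scores are independent and centered. Also $\delta_a^2/V_a\le1/(16M^2)$ and $K=16M^4$. Hence the derivative $S$ in $t$ of the joint log density of $t$ and the data satisfies
$$\mathbb ES^2\le\frac{M^2}{1-1/M}+10M\le M^2+12M .$$

Put $\psi=\sum_au(a)\bar r_a$. Any estimator $T$ has Bayes risk
$$\sum_au(a)^2\,\mathbb E(1-\bar r_a^2)+\mathbb E(T-\psi)^2 .$$
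Integration by parts and (3) give $\mathbb E[(T-\psi)S]=\mathbb E\,\partial_t\psi\ge(1-1/M)b$. By Cauchy–Schwarz and (3),
$$R_n^*(u)\ge(1-1/M)^2\Big(\sum_au(a)^2+\frac{b^2}{M^2+12M}\Big).$$
So (2) is at most $(M^2+O(M))R_n^*(u)$. Adding the root mean squared errors of the two groups gives $\sqrt\rho\le M+O(\sqrt M)$. ∎

## 3 Contextual Bandits

The lower bound above uses exponentially many policies. We now fix their number.

Contexts come from a known distribution $\mu$ on a finite set, and actions from a known policy $\pi_D(\cdot|x)$ on a finite set. Both have full support. In this section, as in Ma et al., the model consists of all reward distributions on $[-1,1]$. The definitions of $R_n^*$, evaluators and $\rho$ carry over, with context–action pairs in place of actions.

Let $\rho(N,n)$ be the supremum of $\inf_{\hat v}\rho(\hat v)$ over all such problems with $n$ samples and at most $N$ deterministic policies. Define $\rho_{\rm lin}(N,n)$ in the same way, with the infimum restricted to linear evaluators.

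**Theorem 2.** For all $N\ge16$ and $n\ge1$,
$$\min\{\sqrt{\ln N},n\}\ \lesssim\ \rho(N,n)\ \lesssim\ \min\{\sqrt{\ln N}\,(\ln\ln N)^4,\ n\}.$$
The lower bound holds with two actions and uniform logging.

**Theorem 3.** For all $N\ge16$ and $n\ge1$, we have $\rho_{\rm lin}(N,n)\asymp\min\{\ln N,n\}$. The upper bound also holds for randomized policies.

Let $\Omega$ be the set of pairs $\omega=(x,a)$, with the measure $\nu(x,a)=n\mu(x)\pi_D(a|x)$. Norms and inner products of functions on $\Omega$ refer to $\nu$. Define
$$Y(f)=\sum_{i=1}^nf(\omega_i)R_i,\qquad f_\pi(x,a)=\frac{\pi(a|x)}{n\pi_D(a|x)},\qquad \|f\|_+=\min_{f=f_1+f_2}\big(\|f_1\|_1+\|f_2\|_2\big).$$
Then $\mathbb EY(f)=\langle f,r\rangle$, $\mathbb V(Y(f))\le\|f\|_2^2$ and $v^\pi=\langle f_\pi,r\rangle$. In particular, $Y(f_\pi)$ is LR.

Let $[f]_\tau$ denote $f$ clipped to $[-\tau,\tau]$. Clipping changes $\langle f,r\rangle$ by at most $\|f\|_2^2/\tau$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
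$$\big|Y([f]_\tau)-\langle f,r\rangle\big|\le\|f\|_2^2/\tau+\sqrt{2x}\,\|f\|_2+2\tau x.\tag{4}$$

The next lemma is a signed form of Theorem 1 of Ma et al. We include a short proof.

**Lemma 2.** The minimax risk $R$ of estimating $\langle f,r\rangle$ satisfies $\|f\|_+^2/8\le R\le\|f\|_+^2$.

*Proof.* The estimator $Y(f_2)$ gives the upper bound. By duality, some $\theta$ with $\|\theta\|_\infty\le1$ and $\|\theta\|_2\le1$ has $\langle f,\theta\rangle=\|f\|_+$. Consider $\pm1$ rewards with means $\theta$ and with means $0$. The likelihood ratio has second moment $(1+\|\theta\|_2^2/n)^n\le e$ under the latter. An estimator $T$ with maximal risk $R'$ therefore satisfies
$$\|f\|_+\le|\mathbb E_\theta T-\langle f,\theta\rangle|+|\mathbb E_\theta T|\le(1+\sqrt e)\sqrt{R'}.\qquad∎$$

Since $\nu(\Omega)=n$, we have $\|f\|_1\le\sqrt n\|f\|_+$. The zero evaluator thus has ratio at most $8n$, which accounts for the term $n$ in both upper bounds.

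### 3.1 A Minimax Lower Bound

*Proof of the lower bound in Theorem 2.* Given $m$ and $p$ with $2mp\le n$, take $m$ contexts of probability $\mu_0=2p/n$ each. If any probability remains, give it to one further context. Log the actions $0$ and $1$ uniformly. The policy $\pi_s$ plays $s_x$ in context $x\le m$, and $0$ in the further context.

Measure values in units of $\mu_0$. The contrast of adjacent policies has minimax risk at most $4$, by the zero estimator. The contrast of opposite policies has minimax risk at most $2m/p$, by LR.

Let action $1$ in context $x\le m$ have the deterministic reward $\theta_x$, and let all other rewards be zero. The set $O$ of contexts $x\le m$ in which action $1$ is observed has $\mathbb P(x\in O)\le p$. Lemma 1 gives
$$1\le\sqrt p\,(1+2\sqrt\rho)+\sqrt{2\rho/(mp)}.$$
Take $m=\lfloor\min\{\log_2N,n^2/4\}\rfloor$ and $p=m^{-1/2}$. For $m\ge1$, this yields $\rho\ge(m^{1/4}-1)^2/12$. The bound $\rho\ge1$ covers small $m$. ∎

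### 3.2 A Nonlinear Evaluator

Up to weights, a deterministic policy is a subset of $\Omega$. If two sets differ on measure $d$, the minimax root mean squared error for their contrast is of order $\min\{d,\sqrt d\}$. The error of LR can be of order $\sqrt d$, which is too large for nearby sets. The following lemma repairs nearby pairs while changing distant ones only moderately. It is proved in Appendix A.

**Lemma 3.** Let $L$ exceed a universal constant $L_0$, and put $\Gamma=L^{1/4}(\ln L)^{3/2}$. For any family $\mathcal B$ of at most $e^L$ subsets of $\Omega$, there is a data-dependent $F:\mathcal B\to\mathbb R$ with the following properties. Write $Q(B)=F(B)-Y(1_B)$. For all reward distributions on $[-1,1]$ and all $B,B'\in\mathcal B$, with $d=\nu(B\triangle B')$:

- (a) $\|F(B)-F(B')\|_P\lesssim\Gamma d$;
- (b) $\|Q(B)-Q(B')\|_P\lesssim\Gamma(1+\sqrt d)$;
- (c) $\|Q(B)\|_P\lesssim\sqrt L$.

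*Proof of the upper bound in Theorem 2.* Let $L=\max\{\ln N,L_0+1\}$ and $w(x,a)=1/(n\pi_D(a|x))$. For $j\in\mathbb Z$, put
$$\Omega_j=\{2^{j-1}<w\le2^j\},\qquad B_j(\pi)=\{(x,a)\in\Omega_j:a=\pi(x)\}.$$
For each nonempty $\Omega_j$, apply Lemma 3 to the sets $B_j(\pi)$ with the modified rewards $2^{-j}w(\omega_i)R_i\mathbb I\{\omega_i\in\Omega_j\}$. This gives $F_j=Y_j+Q_j$. Define
$$\hat v(\pi)=\sum_j2^jF_j(B_j(\pi)).$$
The same sum with $Y_j$ in place of $F_j$ equals $Y(f_\pi)$.

Fix $\pi\ne\pi'$. Let $f=f_\pi-f_{\pi'}$, $t=\|f\|_+$ and $d_j=\nu(B_j(\pi)\triangle B_j(\pi'))$. For an optimal decomposition of $f$, we have $\min\{f^2,t|f|\}\le2t|f_1|+4f_2^2$ pointwise, and the right side integrates to at most $4t^2$. Since $|f|=w$ on the symmetric differences,
$$\sum_{2^j>t}2^jd_j\le16t,\qquad\sum_{2^j\le t}4^jd_j\le16t^2.\tag{5}$$

We bound the contributions to the root mean squared error as follows.

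- For $2^j>t$, the true contribution is at most $2^jd_j$ in absolute value. By (a) and (5), these classes contribute $O(\Gamma t)$ in total.
- For $2^j\le t$, the terms $Y_j$ are unbiased. By (5), their sum has standard deviation at most $4t$.
- For $2^j\le t/\Gamma$, the terms $Q_j$ contribute $O(t\sqrt L/\Gamma)=O(\Gamma t)$, by (c).
- There are $O(\ln\Gamma)$ indices with $t/\Gamma<2^j\le t$. By (b), Cauchy–Schwarz and (5), their terms $Q_j$ contribute $O(\Gamma t\sqrt{\ln\Gamma})$.

The MSE is therefore $O(t^2\sqrt L(\ln L)^4)$, and Lemma 2 completes the proof. ∎

### 3.3 Linear Evaluators

*Proof of Theorem 3.* The upper bound uses a minimum distance estimate in the manner of Yatracos (1985). Normalize each nonzero contrast $f=f_\pi-f_{\pi'}$ to have $\|f\|_+=1$, and decompose it optimally as $f_1+f_2$. Let $T_f=Y([f_2]_\tau)$ with $\tau=(\ln N)^{-1/2}$. By (4) and a union bound,
$$\mathbb E\max_f(T_f-\langle f,r\rangle)^2\lesssim\ln N .$$
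Choose $\hat r$ to minimize $\max_f|T_f-\langle f,\hat r\rangle|$. Then every $|\langle f,\hat r-r\rangle|$ is at most $2\max_f|T_f-\langle f,r\rangle|$, and Lemma 2 applies.

For the lower bound, use the problem of Section 3.1 with $m=q^2$ and $p=1/q$, for an integer $2\le q\le n/2$. There is a list of $J=2^{O(q)}$ vectors in $\{\pm1\}^m$ in which every pattern on every set of $\ell\le6q+1$ coordinates has frequency within $(1\pm1/q)2^{-\ell}$. Indeed, for a random list, Chernoff's bound makes the failure probability at most
$$2(2m+1)^{6q+1}\exp\big(-J2^{-6q-1}/(3q^2)\big).$$
Keep only the policies indexed by $0$, by the unit vectors $e_x$, and by $s^{\pm\theta}$ for $\theta$ in the list. There are $2^{O(q)}$ of them.

Draw $\theta$ uniformly from the list. The size of $O$ is at most a binomial variable of mean $q$, so $\mathbb P(|O|>6q)\le2^{-6q}$. If $|O|\le6q$ and $x\notin O$, then $|\mathbb E[\theta_x\mid\text{data}]|\le1/q$. Hence $\|\mathbb E[\theta_x\mid\text{data}]\|_P^2\le3/q$.

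For a linear evaluator, in units of $\mu_0$, let $D_x=\hat v(\pi_{e_x})-\hat v(\pi_0)$. Then $\|D_x\|_P\le1+2\sqrt\rho$. The estimated difference between $\pi_{s^\theta}$ and $\pi_{s^{-\theta}}$ is $\sum_x\theta_xD_x$, while the true difference is $m$. Taking expectations and dividing by $m$,
$$1\le\sqrt{3/q}\,(1+2\sqrt\rho)+\sqrt{2\rho/q}.$$
Thus $\rho\gtrsim q$ for large $q$. Take $q$ to be a small constant multiple of $\min\{\ln N,n\}$, and use $\rho\ge1$ when this is bounded. ∎

## 4 Conclusions

A single difference of values behaves like a single value, but a consistent system of differences does not. Its worst-case price is asymptotic to $\sqrt K/4$ for all policies on $K$ actions. For $N$ deterministic policies with bounded rewards and enough samples, it is $\sqrt{\ln N}$ up to iterated logarithms, a rate that no linear evaluator attains.

Two gaps remain. We do not know whether the powers of $\ln\ln N$ are needed. For randomized policies, our bounds leave a gap between $\min\{\sqrt{\ln N},n\}$ and $\min\{\ln N,n\}$. The choice of squared error also matters: with bounded rewards, the mean absolute error of LR is at most $2\|f\|_+$ for every contrast $f$.

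## A Technical Details: Proof of Lemma 3

We replace each set by a short binary sketch. A sketch has few close neighbors, so union bounds near it cost $\ln L$ per unit of distance rather than $L$. Decoding the sketch introduces a bias, which we correct by a shortest-path construction.

Sections A.1–A.4 assume that $\nu(B)\le L^2$ for all $B\in\mathcal B$, and Section A.5 removes this assumption. All auxiliary randomness is independent of the data and is averaged out of the final estimator. By Minkowski's inequality, we may average the corresponding bounds on $\|\cdot\|_P$.

### A.1 Sketching and Decoding

We use parity sketches as in Kushilevitz et al. (2000). Let $\beta=\sqrt L$ and $k=\lceil L^3\rceil$. For $j\le k$ and $\omega\in\Omega$, draw independent Poisson variables $\xi_{j,\omega}$ with mean $\beta\nu(\omega)/k$. Define $z(B)\in\{0,1\}^k$ by
$$z_j(B)=\sum_{\omega\in B}\xi_{j,\omega}\pmod 2 .$$
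Let $Z=z(\mathcal B)$, and let $h$ denote Hamming distance.

For sets at distance $d$, the distance $h$ between their sketches is binomial with parameters $k$ and $(1-e^{-2\beta d/k})/2$. Since $d\le2L^2$, its mean lies in $[\beta d/2,\beta d]$ when $L\ge16$. By Chernoff's bounds, each of the statements
$$h\le2\beta d+4L,\qquad\qquad d\ge64\sqrt L\ \Longrightarrow\ h\ge\beta d/4\tag{6}$$
fails with probability at most $e^{-4L}$. Both therefore hold for all pairs with probability at least $1/2$. Draw the sketch conditionally on this event. Each pair then satisfies
$$\mathbb E_{\rm sketch}\,h\le2\beta d.\tag{7}$$

Fix the sketch, and choose a maximal subfamily of $\mathcal B$ with pairwise distances at least $64\sqrt L$. On this subfamily, (6) gives $\|1_B-1_{B'}\|_2^2=d\le4h/\beta$.

Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant. Its use after a random projection follows Johnson and Lindenstrauss (1984). It extends $z(B)\mapsto1_B$ from the subfamily to a map $g_0:\mathbb R^k\to L_2(\nu)$ with Lipschitz constant $2/\sqrt\beta$.

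Every $B\in\mathcal B$ lies within $64\sqrt L$ of the subfamily, so (6) implies $\|g_0(z(B))-1_B\|_2^2\lesssim\sqrt L$. Define $g=\min\{1,\max\{0,3g_0-1\}\}$ pointwise. Then $g(z(B))$ differs from $1_B$ only where $|g_0(z(B))-1_B|>1/3$. Consequently,
$$\|g(z)-g(z')\|_2^2\le36\,h(z,z')/\beta,\qquad\nu\{g(z(B))\ne1_B\}\lesssim\sqrt L.\tag{8}$$

Let $\varphi(z)=\langle g(z),r\rangle$. For $z,z'\in Z$, the function $|g(z)-g(z')|$ takes values in $\{0,1\}$ outside a set of measure $O(\sqrt L)$. There it equals its square, and on the exceptional set we use Cauchy–Schwarz. With $h=h(z,z')$, this gives
$$|\varphi(z)-\varphi(z')|\le\|g(z)-g(z')\|_1\lesssim h/\beta+\sqrt h.\tag{9}$$

### A.2 Coherent Sketches

Let $\tau=(\beta\ln L)^{-1/2}$, and define
$$T(y,y')=Y\big([g(y)-g(y')]_\tau\big),\qquad y,y'\in Z .$$
This function is antisymmetric. Put $\varepsilon=C_1\sqrt{(\ln L)/\beta}$, where $C_1$ is a sufficiently large universal constant. For an integer $t\ge1$ and $h(y,y')\le2t$, apply (4) and (8) with $x=10t\ln k$. We obtain
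$$\mathbb P\big(|T(y,y')-\varphi(y)+\varphi(y')|>\varepsilon t\big)\le2k^{-10t}.$$

For $z\in Z$, let $\mathcal G_z$ be the event that, for all $y,y'\in Z$,
$$|T(y,y')-\varphi(y)+\varphi(y')|\le\varepsilon\max\{h(z,y),h(z,y')\}.$$
A Hamming ball of radius $t$ has at most $k^{2t}$ points. Therefore
$$\mathbb P(\mathcal G_z^c)\le\sum_{t\ge1}2k^{-6t}\le k^{-2}.\tag{10}$$
For large $L$, the bound (9) and the inequality $C\sqrt h\le\varepsilon h/2+C^2/(2\varepsilon)$ give
$$|\varphi(z)-\varphi(z')|\le\varepsilon h(z,z')+L^{1/4}.\tag{11}$$

Call $z$ *coherent* if, for all $y,y'\in Z$,
$$|T(z,y)+T(y,y')+T(y',z)|\le3\varepsilon\max\{h(z,y),h(z,y')\},\tag{12}$$
$$|T(z,y)|\le2\varepsilon h(z,y)+L^{1/4}.\tag{13}$$
Coherence can be checked from the data. By (11), it holds on $\mathcal G_z$.

### A.3 The Bias Correction

Let $\ell=\lceil\log_2k\rceil$ and $\Lambda=(3\ell+5)\varepsilon$, so that $\Lambda\lesssim\Gamma/\beta$. Consider a path $z_0,\dots,z_s$ of coherent points, with consecutive points distinct and total Hamming length $H$. We claim that
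$$\sum_{i=1}^sT(z_{i-1},z_i)\le\Lambda H+L^{1/4}.\tag{14}$$

By (12), deleting an interior vertex decreases the sum by at most $3\varepsilon$ times the longer of its two adjacent edges. Deletion does not increase the length of the path.

Delete the first, third, fifth, and so on, of the interior vertices. Their adjacent edges are distinct, so this round decreases the sum by at most $3\varepsilon H$. It also at least halves the number of interior vertices, which is initially at most $H$. After $\ell$ rounds, at most $H/k$ interior vertices remain. Every edge has length at most $k$, so deleting these one at a time costs at most another $3\varepsilon H$. By (13), the last edge contributes at most $2\varepsilon H+L^{1/4}$. This proves (14).

For coherent $z$, define
$$c(z)=\sup\sum_{i=1}^s\big(T(z_{i-1},z_i)-\Lambda h(z_{i-1},z_i)\big),$$
where the supremum is over all such paths starting at $z$, including the path with no edges. This is a path version of the extension formula of McShane (1934). For other $z$, set $c(z)=0$. By (14),
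$$0\le c(z)\le L^{1/4}.\tag{15}$$

Prepending an edge to a path, and using antisymmetry, shows that coherent $z,z'$ satisfy
$$|c(z)-c(z')-T(z,z')|\le\Lambda h(z,z').$$

Fix distinct $z,z'\in Z$, let $h=h(z,z')\ge1$, and write $\Delta$ for differences between these two points. On $\mathcal G_z\cap\mathcal G_{z'}$, we have $|\Delta c-\Delta\varphi|\le(\Lambda+\varepsilon)h$. Elsewhere, (11) and (15) bound this quantity by $\varepsilon h+2L^{1/4}$. By (10),
$$\|\Delta c-\Delta\varphi\|_P\lesssim\Lambda h+L^{1/4}/k\lesssim\Lambda h.\tag{16}$$

### A.4 The Estimator

Define
$$F(B)=Y\big(g(z(B))\big)-c(z(B)).$$
If $B$ and $B'$ have the same sketch, then $F(B)=F(B')$. Otherwise, (8) and (16) give
$$\|F(B)-F(B')\|_P\le\|Y(\Delta g)-\Delta\varphi\|_P+\|\Delta\varphi-\Delta c\|_P\lesssim\sqrt{h/\beta}+\Lambda h\lesssim\Lambda h .$$
Averaging over the sketch and using (7) proves (a).

Next let $e_B=g(z(B))-1_B$, so that $Q(B)=Y(e_B)-c(z(B))$. The function $e_B$ is bounded by $1$ and supported on measure $O(\sqrt L)$. Since $\|Y(f)\|_P\le\|f\|_1+\|f\|_2$, this and (15) prove (c).

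The function $e_B-e_{B'}$ is also supported on measure $O(\sqrt L)$. By Cauchy–Schwarz, (8) and (15),
$$\|Q(B)-Q(B')\|_P\lesssim L^{1/4}\big(1+\|e_B-e_{B'}\|_2\big)\lesssim L^{1/4}\big(1+\sqrt{h/\beta}+\sqrt d\big).$$
Averaging, with (7) and Jensen's inequality, proves (b).

### A.5 Removing the Bound on the Measure

We use the random partition of Calinescu et al. (2005). Draw $U$ uniformly from $[L^2/2,L^2]$, and order $\mathcal B$ at random. The *center* of $B$ is the first set within distance $U$ of it.

Fix $B,B'$ at distance $d$, and rank the possible centers by their distance to the nearer of the two. The $i$th can be the first to capture one of them, and capture only one, only if two things happen. First, $U$ falls in a specified interval of length at most $d$. Second, this center precedes the $i-1$ nearer ones in the random order. Summing over $i$ shows that $B$ and $B'$ have different centers with probability at most
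$$\min\{1,\,2d(1+L)/L^2\}\lesssim\min\{1,d/L\}.\tag{17}$$

For a center $C$, reverse the signs of the rewards observed in $C$, and let $Y^C$ be the resulting version of $Y$. Then
$$Y(1_B)=Y(1_C)+Y^C(1_{B\triangle C}).$$
The sets $B\triangle C$ belonging to this center have measure at most $L^2$, and their mutual distances are unchanged. Apply Sections A.1–A.4 to them, obtaining $Q^C$. Define $Q(B)=Q^C(B\triangle C)$, where $C$ is the center of $B$, and put $F(B)=Y(1_B)+Q(B)$.

Property (c) is inherited. So are (a) and (b) when the two sets have the same center. When their centers differ, (c) gives
$$\|Q(B)-Q(B')\|_P\lesssim\sqrt L,\qquad\|F(B)-F(B')\|_P\lesssim\sqrt L+d .$$
After averaging over the partition, (17) shows that this case adds $O(\sqrt d)$ to (b) and $O(d)$ to (a). This completes the proof of Lemma 3. ∎
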